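\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbZ}{\mathbb Z}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbC}{\mathbb C}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbX}{\mathbb X}
\newcommand{\ii}{\mathbf i}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eh}{\widehat E_N}

\begin{document}

\title{Asymptotic theory and single-path error margins for the detection of mixing in infinitely divisible processes}
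\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Magdziarz--Weron mixing statistic for all ergodic infinitely divisible processes. No assumption is made on moments, on the underlying flow or on the rate of decay of dependence, and the lag may be as large as half the sample size. We show that the statistic is the sum of an explicit functional of degree two in the driving noise and an asymptotically independent Gaussian term. For fixed lags, taken jointly, we find the exact convergence rate and necessary and sufficient conditions for a Gaussian limit and for the standard rate. We then prove that one path determines its own error margin when the marginal law is known. The margin has the correct order and is valid at every sample size over all stationary Gaussian, symmetric stable and symmetric tempered stable processes with that marginal, ergodic or not. No such margin exists over the whole infinitely divisible class.
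\end{abstract}

\section{Introduction}

Let $Y=\{Y_k\}_{k\in\bbZ}$ be a real, strictly stationary, infinitely divisible (ID) process. Its mixing behavior is decided by the single function
$$
E(n)=\bbE e^{\ii(Y_n-Y_0)}-|\bbE e^{\ii Y_0}|^2,\qquad n\in\bbZ.
$$
Indeed, provided the L\'evy measure of $Y_0$ does not charge $2\pi\bbZ$, mixing is equivalent to $E(n)\to0$, and ergodicity to the same convergence in the Ces\`aro sense \cite{maruyama,RZ96,RZ97}. On this basis, Magdziarz and Weron \cite{MW} proposed to examine the increments $Y_1,\dots,Y_N$ of an anomalous diffusion by means of
\begin{equation}\label{e:stat}
\Eh(n)=\frac1{N-n}\sum_{k=1}^{N-n}e^{\ii(Y_{k+n}-Y_k)}-\Big|\frac1N\sum_{k=1}^Ne^{\ii Y_k}\Big|^2
\end{equation}
(see also \cite{JW,LG}). To use \eqref{e:stat}, one must know how far it can be from $E(n)$, and one usually has a single path from which to find out.

Zhang and Didier \cite{ZD} obtained the asymptotic distribution of \eqref{e:stat} for fixed $n$ and Gaussian $Y$ with hyperbolically decaying correlations. They asked what happens for non-Gaussian ID processes and for growing lags, and whether error margins can be made robust over broad classes of Gaussian and non-Gaussian models. Their analysis rests on the limit theorems for functions of Gaussian sequences \cite{BM,DM,taqqu}. The corresponding theorems for non-Gaussian ID processes require a particular structure. Bounded functions of heavy-tailed moving averages are treated in \cite{hsing,surgailis,PT,BHP} under conditions on the kernel. Sums and sample covariances of processes generated by certain conservative flows are treated in \cite{OS,owada} under regular variation. For the whole ID class, the theory known to us is qualitative \cite{RZ97,roy,AR}.

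In this paper, we develop the asymptotic theory for the whole class. Theorem \ref{t:main} states that, under ergodicity alone, all terms of order three and higher in the chaos expansion of \eqref{e:stat} merge into an independent Gaussian noise. Theorem \ref{t:iff} identifies the convergence rate $N/b_N$, where $b_N$ is an explicit functional of the L\'evy--Khintchine characteristics. It also characterizes the Gaussian regime by a Lindeberg condition (L) and an operator norm condition (O), and the standard regime by the convergence of one series of two-point quantities. The last statement is a Breuer--Major theorem, with a converse, for \eqref{e:stat} and arbitrary ID processes. Table \ref{table} summarizes these results.

\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\toprule
condition & rate & limit laws\\
\midrule
$\sum_k\{|E(k)|^2+\chi(k)\}<\infty$ & $\sqrt N$ & Gaussian\\
ergodic, (L) and (O) & $N/b_N$ & Gaussian\\
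ergodic and (O) & $N/b_N$ & infinitely divisible\\
ergodic & $N/b_N$ & degree two plus independent Gaussian\\
\bottomrule
\end{tabular}
\caption{Joint behavior of $\Eh(n)$, $n=0,1,\dots$ (see Section \ref{s:scales} for the notation). The series condition, and the pair (L), (O), are also necessary for their rows.}\label{table}
\end{table}

Both the rate and the limit law depend on the unknown process, so limit theorems do not by themselves yield a robust margin. Our third result, Theorem \ref{t:margin}, does. Suppose that the marginal law of $Y$ is known, as it is in \cite{ZD}. Then the error $M_N$ of the empirical characteristic function of the marginal can be computed from the data. We prove that
$$
\bbP\big(|\Re\Eh(n)-E(n)|\le K M_N\big)\ge1-\eta,\qquad 0\le n\le N/2,
$$
where $K$ depends neither on $N$ nor on the dependence structure of $Y$. This holds over a class that includes all stationary Gaussian and symmetric stable processes with the given marginal, and ergodicity is not assumed. Moreover, $M_N$ has the order $b_N/N$. Thus the observable error of a one-point average controls the unobservable error at every lag. Some restriction on the class is necessary: over all ID processes with a given stable marginal, any margin that shrinks for independent data fails with asymptotic worst-case probability at least $1/e$ (Proposition \ref{p:impossible}).

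Section \ref{s:background} introduces the chaos expansion and the normalizing sequences. Section \ref{s:results} contains the results and their consequences for modeling, and Section \ref{s:conclusion} lists what remains open. Appendix \ref{s:tools} collects the tools from stochastic analysis, and Appendix \ref{s:proofs} gives the proofs.

\section{Background}\label{s:background}

Our statements are built from three ingredients:
\begin{itemize}
\item[$(i)$] the representation of $Y$ by a Brownian motion and a Poisson random measure;
\item[$(ii)$] multiple integrals with respect to this noise, which take the place of Hermite polynomials;
\item[$(iii)$] two normalizing sequences, $\beta_N$ and $b_N$.
\end{itemize}

\subsection{Stationary infinitely divisible sequences}

By \cite{maruyama} (see also \cite{roy}), we may assume that
\begin{equation}\label{e:rep}
Y_k=\text{const}+\int_0^1g_k\,dB+\int x_k\big\{\Pi(dx)-1_{\{|x_k|\le1\}}\nu(dx)\big\}.
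\end{equation}
Here $B$ is a Brownian motion, and $\Pi$ is an independent Poisson random measure on $\bbX_P=\bbR^{\bbZ}\setminus\{0\}$. Its intensity $\nu$, the \emph{L\'evy measure} of $Y$, is $\sigma$-finite and shift invariant. Each point $x$ of $\Pi$ is a sequence that is added to the path, and we call it a \emph{pulse}. (Atoms of $\nu$ can be removed by attaching uniform marks to the pulses.) Let $\mu$ be the measure on $\bbX=[0,1]\sqcup\bbX_P$ given by Lebesgue measure on $[0,1]$ and by $\nu$ on $\bbX_P$. The norm of $L^2(\mu^m)$ is written $\|\cdot\|$. Put
$$
\phi=\bbE e^{\ii Y_0},\qquad \phi_n=\bbE e^{\ii(Y_n-Y_0)},\qquad \kappa=-\log|\phi|.
$$
We always assume $\kappa>0$, since otherwise $e^{\ii Y_k}$ is constant.

\subsection{Multiple integrals}

Let $I_m$ be the $m$-fold integral with respect to the random measure that equals $dB$ on $[0,1]$ and $\Pi-\nu$ on $\bbX_P$ \cite{ito}. For a given lag $n$, define
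$$
u_k=\begin{cases}\ii g_k&\text{on }[0,1],\\ e^{\ii x_k}-1&\text{on }\bbX_P,\end{cases}
\qquad
v_k=\begin{cases}\ii(g_{k+n}-g_k)&\text{on }[0,1],\\ e^{\ii(x_{k+n}-x_k)}-1&\text{on }\bbX_P.\end{cases}
$$
Write $u_k=-c_k+\ii s_k$ with $c_k,s_k$ real. Thus $c_k$ vanishes on $[0,1]$ and equals $1-\cos x_k=|u_k|^2/2$ on $\bbX_P$. We have $\|u_k\|^2=2\kappa$, and the classical expansion of exponentials reads
\begin{equation}\label{e:exp}
e^{\ii Y_k}=\phi\sum_{m\ge0}\frac{I_m(u_k^{\otimes m})}{m!},\qquad
e^{\ii(Y_{k+n}-Y_k)}=\phi_n\sum_{m\ge0}\frac{I_m(v_k^{\otimes m})}{m!}.
\end{equation}

The next definition describes kernels in which no direction and no group of pulses is influential. It is in the spirit of the conditions in \cite{dejong,PSTU,PZ}.

\begin{definition}
For a symmetric $f\in L^2(\mu^m)$ and $1\le l<m$, let $\|f\|_{l|m-l}$ be the norm of the operator from $L^2(\mu^l)$ to $L^2(\mu^{m-l})$ with kernel $f$. Let $[f]$ be the largest of the numbers
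$$
\|f\|_{l|m-l}\quad(1\le l<m),\qquad \sup_{y\in\bbX_P^l}\|f(y,\cdot)\|\quad(1\le l\le m),
$$
where $\|f(y,\cdot)\|=|f(y)|$ if $l=m$. An $L^2$-bounded sequence $f_N$ of symmetric kernels is \emph{flat} if there are symmetric $f_N^*$ with $\|f_N-f_N^*\|\to0$ and $[f_N^*]\to0$.
\end{definition}

Flatness is preserved by conjugation, by linear combinations with bounded coefficients, and by restriction to product sets $\bbX_N^m$, $\bbX_N\subset\bbX$.

\subsection{Normalizing sequences}\label{s:scales}

The \emph{codifference} $\tau(k)=\int u_k\overline{u_0}\,d\mu$ satisfies $E(k)=|\phi|^2(e^{\tau(k)}-1)$. We also need
$$
\chi(k)=\int c_0c_k\,d\nu=\frac12\log\frac{|\bbE e^{\ii(Y_k-Y_0)}|\,|\bbE e^{\ii(Y_k+Y_0)}|}{|\phi|^4}\ \ge0,
$$
which vanishes for Gaussian processes. Both identities follow from \eqref{e:exp}. Let
$$
\Gamma_N=\big(\tau(j-k)\big)_{j,k=1}^N,\qquad A_N=\sum_{k=1}^Nc_k,\qquad \psi(t)=\min\{t,t^2\}.
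$$
The number $A_N(x)$ measures the size of the pulse $x$ inside the observation window. With $\|\cdot\|_F$ the Frobenius norm, define
\begin{equation}\label{e:scales}
\beta_N=\|\Gamma_N\|_F,\qquad a_N=\inf\Big\{a>0:\int\psi(A_N/a)\,d\nu\le1\Big\},\qquad b_N=\max\{a_N,\beta_N\}.
\end{equation}
The two conditions in Table \ref{table} exclude, respectively, a dominant pulse and a dominant mode:
\begin{gather}
\int_{\{A_N>\eps b_N\}}A_N\,d\nu=o(b_N)\quad\text{for every }\eps>0,\tag{L}\\
\|\Gamma_N\|_{\op}=o(b_N).\tag{O}
\end{gather}

\section{Main results}\label{s:results}

\subsection{The asymptotic distribution of $\Eh(n)$}

For $0\le n\le N/2$, let $\Delta_N(n)=N\{\Eh(n)-E(n)\}$ and
\begin{align}
f_{m,n}&=\frac1{m!}\Big\{\frac{N\phi_n}{N-n}\sum_{k=1}^{N-n}v_k^{\otimes m}-2|\phi|^2\,\Re\sum_{k=1}^Nu_k^{\otimes m}\Big\},\label{e:f}\\
Q_N(n)&=I_1(f_{1,n})+I_2(f_{2,n})-\frac{|\phi|^2}N\Big|\sum_{k=1}^NI_1(u_k)\Big|^2.\label{e:Q}
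\end{align}
We write $X_N\simeq X_N'$ if, along every subsequence on which one of the two sequences converges in distribution, the other converges to the same limit.

\begin{theorem}\label{t:main}
Let $Y$ be an ergodic stationary ID process. Fix $r$, and let the lags $n_1,\dots,n_r\in[0,N/2]$ depend on $N$ in an arbitrary way. Let $\Delta_N$, $Q_N$ and $L_N$ be the vectors in $\bbC^r=\bbR^{2r}$ with entries $\Delta_N(n_j)$, $Q_N(n_j)$ and $I_1(f_{1,n_j})$. For $p=1,2$, let $Z_N^{(p)}$ be a centered Gaussian vector, independent of $(B,\Pi)$, with the covariance matrix of $\big(\sum_{m>p}I_m(f_{m,n_j})\big)_{j\le r}$. This matrix is $O(\beta_N^2)$, and the following statements hold.
\begin{itemize}
\item[$(i)$] We have $(\Delta_N-Q_N)/\beta_N\simeq Z_N^{(2)}/\beta_N$. For any $d_N\ge\beta_N$ and any $y_N\in\bbC^r$,
$$
\frac{\Delta_N-y_N}{d_N}\simeq\frac{Q_N+Z_N^{(2)}-y_N}{d_N}.
$$
\item[$(ii)$] If {\rm(O)} holds, then $\Delta_N/b_N\simeq(L_N+Z_N^{(1)})/b_N$. In particular, every limit law of $\Delta_N/b_N$ is infinitely divisible.
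\end{itemize}
\end{theorem}

The L\'evy measure of $L_N$ is the image of $\nu$ under $(f_{1,n_j})_{j\le r}$. Hence, under (O), the classical convergence criteria for ID laws decide whether $\Delta_N/b_N$ converges and identify its limit.

The second theorem gives the rate and delimits the Gaussian regimes. Lag zero is included. It corresponds to the second term of \eqref{e:stat}, which is common to all lags.

\begin{theorem}\label{t:iff}
Let $Y$ be a stationary ID process.
\begin{itemize}
\item[$(i)$] There are $c,C>0$, depending only on $\kappa$, such that, for all $N$ and $0\le n\le N/2$,
$$
\bbE|\Delta_N(n)|\le C(b_N+n),\qquad \bbP\big(|\Delta_N(0)|\ge c\,b_N\big)\ge c.
$$
If $Y$ is symmetric, then also $\bbE|\Re\Delta_N(n)|\le Cb_N$. If $Y$ is ergodic, then $b_N=o(N)$.
\item[$(ii)$] If $Y$ is ergodic, the following are equivalent:
\begin{itemize}
\item[$(a)$] for some $d_N>0$, $\Delta_N(0)/d_N$ converges to the standard normal law;
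\item[$(b)$] for every $n_0$, all limit laws of $\big(\Delta_N(n)/b_N\big)_{0\le n\le n_0}$ are centered Gaussian;
\item[$(c)$] conditions {\rm(L)} and {\rm(O)} hold.
\end{itemize}
\item[$(iii)$] The following are equivalent:
\begin{itemize}
\item[$(a)$] $\sqrt N\{\Eh(0)-E(0)\}$ is tight;
\item[$(b)$] the finite-dimensional distributions of $\big(\sqrt N\{\Eh(n)-E(n)\}\big)_{n\ge0}$ converge to those of a centered Gaussian sequence;
\item[$(c)$] $\sum_{k\ge0}\{|E(k)|^2+\chi(k)\}<\infty$.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{example}
Let $Y$ be a standard fractional Gaussian noise with diffusion exponent $2H$. Then $A_N=0$, $\tau$ is the autocovariance, and (O) holds exactly when $2H\le3/2$. For $2H>3/2$ and fixed $n$,
$$
Q_N(n)=e^{-1}\Big\{\sum_{k=1}^N(Y_k^2-1)-\frac1N\Big(\sum_{k=1}^NY_k\Big)^2\Big\}+O_{\bbP}(\sqrt N).
$$
This gives the transition found in \cite{ZD}, and it shows that the quadratic terms in \eqref{e:Q} cannot be dropped.
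\end{example}

\begin{example}
Consider a null recurrent Markov chain whose $k$-step return probabilities to a state $0$ satisfy $p_k\asymp k^{-\theta}$, $0<\theta<1$. Let $\mathsf m$ be its invariant path measure, with $\mathsf m(\omega_0=0)=1$, and let $\rho$ be a L\'evy measure on $\bbR$. Take $g_k=0$, and let $\nu$ be the image of $\rho\otimes\mathsf m$ under $(y,\omega)\mapsto(y1_{\{\omega_k=0\}})_k$. The stable case was introduced in \cite{RS}. Here $\tau(k)=2\kappa p_{|k|}$, and the Markov property gives
$$
\int A_N^2\,d\nu\asymp N^{2-\theta},\qquad\int A_N^3\,d\nu=O(N^{3-2\theta}),\qquad\beta_N^2=o(N^{2-\theta}).
$$
Hence $b_N\asymp N^{1-\theta/2}$, and (L) and (O) hold. The statistic is asymptotically Gaussian at the nonstandard rate $N^{\theta/2}$, however heavy the tails of $\rho$ are.
\end{example}

\begin{example}
At each integer time, start a Poisson(1) number of pulses of height one. Let their durations $\ell$ be i.i.d.\ integers with $\bbP(\ell>t)\sim t^{-\theta}$, $1<\theta<2$, and let $Y_k$ count the pulses active at time $k$. Then $b_N\asymp N^{1/\theta}$ and $\beta_N=o(b_N)$, so (O) holds. For fixed $n$, $\|f_{1,n}-2|\phi|^2A_N\|=O(\sqrt N)$. Therefore $N^{-1/\theta}\Delta_N(n)$ has a totally skewed $\theta$-stable limit, although $Y$ has all moments.
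\end{example}

The proofs rest on two propositions. The first says that ergodicity forces all kernels of order at least three to be flat. The reason is that these kernels involve the entrywise square of $\Gamma_N$, whose operator norm is $O(\beta_N^2/N)$ by stationarity.

\begin{proposition}\label{p:flat}
Let $h_m$ be $\sum_{k\le N}u_k^{\otimes m}$ or $\sum_{k\le N-n}v_k^{\otimes m}$, where $n=n_N\le N/2$. If $\beta_N=o(N)$, then $h_m/\beta_N$ is flat for every $m\ge3$. If {\rm(O)} holds, then $h_2/b_N$ is flat.
\end{proposition}

The second proposition concerns the one-point sums
\begin{equation}\label{e:T}
S_N=\sum_{k=1}^N\big(e^{\ii Y_k}/\phi-1\big),\qquad T_N=\Re S_N.
\end{equation}
The first kernel of $T_N$ is $-A_N$, which has a constant sign. This prevents cancellations, so that $T_N$ registers every source of error in \eqref{e:scales}.

\begin{proposition}\label{p:size}
There are $c,C>0$, depending only on $\kappa$, such that, for every stationary ID process and every $N$,
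$$
\bbE|T_N|\le(3+e^\kappa)b_N,\qquad\bbE(T_N^+)^2\le Cb_N^2,\qquad\bbP(T_N\ge c\,b_N)\ge c.
$$
\end{proposition}

\subsection{Error margins from a single path}

Fix a nondegenerate symmetric ID law $P_0$ on $\bbR$ and a number $q\in[1/4,1)$. Let $\mathcal C(P_0,q)$ be the class of symmetric stationary ID processes with marginal law $P_0$ such that
\begin{equation}\label{e:dilation}
\nu(2H)\le q\,\nu(H)\quad\text{for all Borel sets }H\subset\bbX_P.
\end{equation}
Condition \eqref{e:dilation} restricts the amplitudes of the pulses and says nothing about their shapes. It holds for every centered stationary Gaussian process. It holds with $q=2^{-\alpha}$ for every stationary symmetric $\alpha$-stable process, and for stationary stochastic integrals with respect to tempered stable noise with L\'evy density $e^{-\lambda|y|}|y|^{-1-\alpha}$. It is preserved by independent sums. Define the statistic
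\begin{equation}\label{e:M}
M_N=\sup_{j\ge0}\Big|\frac1N\sum_{k=1}^N\cos(2^{-j}Y_k)-\int\cos(2^{-j}y)\,P_0(dy)\Big|.
\end{equation}
For symmetric processes $E(n)$ is real, so we estimate it by $\Re\Eh(n)$.

\begin{theorem}\label{t:margin}
For every $\eta>0$ there is $K=K(\eta,P_0,q)<\infty$ such that, for all $Y\in\mathcal C(P_0,q)$, all $N\ge1$ and all $0\le n\le N/2$,
\begin{equation}\label{e:cover}
\bbP\big(|\Re\Eh(n)-E(n)|\le KM_N\big)\ge1-\eta
\end{equation}
and
\begin{equation}\label{e:order}
\bbP\big(K^{-1}b_N/N\le M_N\le Kb_N/N\big)\ge1-\eta.
\end{equation}
In particular, $M_N\to0$ in probability for every ergodic $Y\in\mathcal C(P_0,q)$.
\end{theorem}

The difficulty is to show that $M_N$ is not small by accident. This follows from a uniform anticoncentration bound, applied to $2^{-j}Y$ with $j$ large.

\begin{proposition}\label{p:anti}
$\displaystyle\lim_{\zeta\downarrow0}\ \sup_{N\ge1}\ \sup_{Y\in\mathcal C(P_0,q)}\bbP(|T_N|\le\zeta b_N)\le2\kappa$.
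\end{proposition}

Without \eqref{e:dilation}, the conclusion of Theorem \ref{t:margin} fails for every procedure.

\begin{proposition}\label{p:impossible}
Let $P_0$ be symmetric $\alpha$-stable, $0<\alpha<2$, and fix $n\ge1$. Let $\widetilde E_N$ and $r_N$ be functions of $(Y_1,\dots,Y_N)$ that tend to $0$ in probability when the data are i.i.d.\ with law $P_0$. For every $\eta<1/e$, there is a symmetric stationary ID process with marginal $P_0$ for which
$$
\liminf_{N\to\infty}\bbP\big(|\widetilde E_N-E(n)|>r_N\big)>\eta.
$$
\end{proposition}

\subsection{Discussion: consequences for physical modeling}

The test outlined in \cite{ZD} starts by estimating the diffusion exponent and fitting a covariance model. The margin in Theorem \ref{t:margin} needs neither step, and it involves no bandwidth or block length. Given a tolerance $\eps$, one may declare that $|E(n)|<\eps$ when $|\Re\Eh(n)|+KM_N<\eps$. The probability of a false declaration is at most $\eta$ throughout $\mathcal C(P_0,q)$. If $Y$ is ergodic and $|E(n)|<\eps$, the declaration is made with probability tending to one. The proof of \eqref{e:cover} uses only an $L^1$ bound for the error. Hence the same margin applies to averages over lags, such as the ergodicity statistic $n^{-1}\sum_{k<n}\Re\Eh(k)$ of \cite{MW}.

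A small value of $\Eh(n)$ on one path is not in itself evidence of mixing. For instance, Gaussian white noise multiplied by a suitable random constant is a nonergodic stable process, and yet $\Eh(n)\to0$ for all $n\ge1$. The margin detects this. For a nonergodic stable process, $\beta_N/N$ is bounded away from zero, so \eqref{e:order} shows that $M_N$ does not shrink. The same example shows that some knowledge of the marginal law is indispensable.

\begin{remark}
The constant $K$ is obtained by compactness, and we do not give a numerical value for it. A fully explicit consequence is that the margin $M_N\log N$ has coverage tending to one, uniformly over $\mathcal C(P_0,q)$. Also, the lower bounds in Theorem \ref{t:iff} refer to families of lags that contain zero. At an individual lag $n\ge1$, the two terms of \eqref{e:f} may partly cancel, and the error may then be smaller than $b_N/N$.
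\end{remark}

\section{Conclusion and open problems}\label{s:conclusion}

For every ergodic ID process, the non-Gaussian part of the fluctuations of $\Eh(n)$ is carried by an explicit functional of degree two. Dominant pulses and dominant modes are the only obstructions to joint asymptotic normality at fixed lags. Over Gaussian, stable and tempered stable models with a known symmetric marginal, one path determines an error margin of the right order, while over all ID models it does not. The following problems remain:
\begin{itemize}
\item[$(i)$] finding a usable value of $K(\eta,P_0,q)$;
\item[$(ii)$] determining the exact rate at a single growing lag, and margins that hold for all lags simultaneously;
\item[$(iii)$] allowing the scale of $P_0$ to be unknown;
\item[$(iv)$] treating continuous time random walks, which in general are not ID.
\end{itemize}

\appendix

\section{Central limit theorems on Wiener--Poisson space}\label{s:tools}

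We use the following standard facts; see \cite{ito,LS,SUV} and, for the Poisson part, \cite{LP}.

\smallskip\noindent\emph{Isometry and contractions.} Integrals of different orders are orthogonal, and $\bbE|I_m(f)|^2=m!\|f\|^2$ for symmetric $f$. For $H\subset\bbX_P$, conditioning on $B$ and on the pulses outside $H$ restricts each kernel to $(\bbX\setminus H)^m$. For $0\le s\le1$, the Mehler operator $\sum I_m(f_m)\mapsto\sum s^mI_m(f_m)$ is a contraction in $L^1$.

\smallskip\noindent\emph{Product formula.} Let $f\star_{l,j}g$ be obtained from $f\otimes g$ by identifying $l+j$ variables of $f$ with variables of $g$, integrating out $l$ of them, and restricting the other $j$ to $\bbX_P$. If all $|f|\star_{l,j}|g|$ are square integrable, then $I_m(f)I_{m'}(g)$ is a linear combination, with coefficients depending only on the indices, of the integrals of the kernels $f\star_{l,j}g$, $l+j\le\min\{m,m'\}$. By the Cauchy--Schwarz inequality and the definition of the operator norm,
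\begin{equation}\label{e:star}
\|f\star_{l,j}g\|\le\|g\|\times
\begin{cases}
\sup_{y\in\bbX_P^j}\|f(y,\cdot)\|,&j\ge1,\\
\|f\|,&j=0,\\
\|f\|_{l|m-l},&j=0,\ 1\le l<m.
\end{cases}
\end{equation}

\smallskip\noindent\emph{Derivative.} For $F=\sum I_m(f_m)$, let $D_xF=\sum mI_{m-1}(f_m(x,\cdot))$, provided $\bbE\|DF\|^2=\sum m\,m!\|f_m\|^2$ is finite. For $x\in[0,1]$, $D_x$ obeys the chain rule. For $x\in\bbX_P$, $D_xF$ is the change in $F$ caused by adding the pulse $x$. If $R=\sum_{m\ge1}I_m(f_m)$, the isometry gives
\begin{equation}\label{e:ibp}
\bbE[RF]=\bbE\int V_x\,D_xF\,\mu(dx),\qquad V_x=\sum_{m\ge1}I_{m-1}(f_m(x,\cdot)),
\end{equation}
for every $F$ in the domain of $D$.

\smallskip\noindent\emph{Mecke's formula.} If an independent pulse $X$ has density $h$ with respect to $\nu$, then the law of $\Pi+\delta_X$ has density $\int h\,d\Pi$ with respect to the law of $\Pi$.

\smallskip\noindent\emph{$L^1$ norms} \cite{MR}. If a centered ID variable $X$ has no Gaussian part and its L\'evy measure $\rho$ satisfies $\int\psi(|y|/a)\rho(dy)=1$, then $a/4\le\bbE|X|\le3a$. In particular,
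\begin{equation}\label{e:MR}
a_N/4\le\bbE|I_1(A_N)|\le3a_N.
\end{equation}

The next two statements follow the Malliavin--Stein method of \cite{PSTU,PZ}. For related results on asymptotic independence, see \cite{NR,BP}. We include proofs because we need a version with no condition on $F_N$ other than boundedness.

\begin{lemma}\label{l:stein}
Let $R=R_N$ and $F=F_N$ be real, with $\bbE R=0$, $\sigma_N^2=\bbE R^2$, and $\bbE\|DR\|^2+\bbE\|DF\|^2$ bounded. Let $V$ be as in \eqref{e:ibp}. Suppose that $\bbE\int V^4d\nu\to0$, and that $\int V\,DR\,d\mu-\sigma_N^2$ and $\int V\,DF\,d\mu$ tend to $0$ in $L^1$. Then, for all real $s,t$,
\begin{equation}\label{e:indep}
\bbE e^{\ii sF+\ii tR}-e^{-t^2\sigma_N^2/2}\,\bbE e^{\ii sF}\to0.
\end{equation}
\end{lemma}

\begin{proof}
Let $W=sF+tR$ and $\varphi(t)=\bbE e^{\ii W}$. The derivative $D_xe^{\ii W}$ equals $\ii e^{\ii W}D_xW$ on $[0,1]$ and $e^{\ii W}(e^{\ii D_xW}-1)$ on $\bbX_P$. Since $|e^{\ii y}-1-\ii y|\le|y|^{3/2}$, formula \eqref{e:ibp} and H\"older's inequality give
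$$
\Big|\varphi'(t)+\bbE\Big[e^{\ii W}\!\int V\,DW\,d\mu\Big]\Big|\le\Big(\bbE\int V^4d\nu\Big)^{1/4}\big(\bbE\|DW\|^2\big)^{3/4}.
$$
Hence $\varphi'(t)=-t\sigma_N^2\varphi(t)+o(1)$, locally uniformly in $t$. As $\sigma_N^2\le\bbE\|DR\|^2$ is bounded, integration yields \eqref{e:indep}.
\end{proof}

\begin{theorem}\label{t:clt}
Fix $p\ge0$. Let $R=\sum_{m>p}I_m(f_m)$ be real, where each $f_m=f_{m,N}$ is flat and $\sum m!\|f_m\|^2$ converges uniformly in $N$. Let $F=F_N$ be any real, $L^2$-bounded sum of integrals of orders at most $p$. Then \eqref{e:indep} holds.
\end{theorem}

\begin{proof}
By approximation in $L^2$, we may assume that the sum is finite and that $[f_m]\le\eps_N\to0$. We check the hypotheses of Lemma \ref{l:stein}.

For $x\in\bbX_P$, the kernel $h=f_m(x,\cdot)$ satisfies $\|h\|\le\eps_N$ and $\|h(y,\cdot)\|\le\eps_N$ for all $y\in\bbX_P^j$. The product formula and \eqref{e:star} give $\bbE I_{m-1}(h)^4\le C\eps_N^2\|h\|^2$. Integrating in $x$, we get $\bbE\int V^4d\nu\le C\eps_N^2$.

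Next, let $g$ be a kernel of $R$ or of $F$, of order $m'\ge1$. Then
\begin{equation}\label{e:carre}
\int I_{m-1}(f_m(x,\cdot))\,I_{m'-1}(g(x,\cdot))\,\mu(dx)
\end{equation}
is a linear combination of the integrals of $f_m\star_{l,j}g$ with $l\ge1$. For bounded kernels supported on products of sets of finite measure, this follows from the product formula and Fubini's theorem. It extends by density, first in $f_m$ and then in $g$: expression \eqref{e:carre} is bilinear and continuous into $L^1$, and the contractions are continuous in either kernel, by \eqref{e:star}, when $[\,\cdot\,]$ is finite for the other.

By \eqref{e:star}, each of these contractions is $O(\eps_N)$ unless $l=m$. If $l=m$, then $m'\ge m>p$, so $g=f_{m'}$. When $m'>m$, the contraction is again $O(\eps_N)$, because $\|g\|_{m|m'-m}\le\eps_N$. When $m'=m$, it is a constant. Thus $\int V\,DR\,d\mu$ and $\int V\,DF\,d\mu$ have variances $O(\eps_N^2)$. Their means are $\sigma_N^2$ and $0$ by \eqref{e:ibp}.
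\end{proof}

\section{Proofs}\label{s:proofs}

We drop the subscript $N$ from $A,a,b,\beta,\Gamma,S,T$ and put $\delta=\beta/N$. Constants depend only on $\kappa$ and, where relevant, on the order $m$. Consequently, in Proposition \ref{p:flat} and Lemma \ref{l:nopulse} the process may change along the sequence, as long as $\kappa$ is fixed. Since $\int\psi(A/b)d\nu\le1$, for $0<\eps\le1\le M$ we have
\begin{equation}\label{e:trunc}
\int_{\{A>\eps b\}}A\,d\nu\le\frac b\eps,\quad \nu(A>\eps b)\le\frac1{\eps^2},\quad \nu(A>Mb)\le\frac1M,\quad \int_{\{A\le Mb\}}A^2d\nu\le Mb^2.
\end{equation}

For a finite family $z=(z_k)$ in $L^2$, let $G(z)$ be its Gram matrix. Both $\|G(z)\|_F^{1/2}$ and $\|G(z)\|_{\op}^{1/2}$ are norms of $z$, being Schatten norms of the map $(t_k)\mapsto\sum t_kz_k$. Entrywise powers of a matrix $\Lambda$ are written $\Lambda^{\circ m}$.

\begin{lemma}\label{l:basic}
Let $n\le N/2$, let $z$ be $(u_k)_{k\le N}$ or $(v_k)_{k\le N-n}$, and put $\Lambda=G(z)$, $h_m=\sum z_k^{\otimes m}$.
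\begin{itemize}
\item[$(i)$] In both matrix norms, $\|G((c_k)_{k\le N})\|\le\|\Gamma\|$ and $\|\Lambda\|\le16\|\Gamma\|$. For $m\ge2$ and some $C=C(\kappa)$,
$$
\|\Lambda^{\circ m}\|_{\op}\le C^m\beta\delta,\qquad\|h_m\|^2\le C^m\beta^2.
$$
For $m\ge3$ and $1\le l<m$, $\|h_m\|_{l|m-l}^2\le C^m\beta^2\delta$.
\item[$(ii)$] We have $\int A^2d\nu\le N\beta$ and $2\kappa\sqrt N\le\beta\le b\le\min\{2\kappa N,CN\sqrt\delta\}$. If $Y$ is ergodic, then $\delta\to0$.
\item[$(iii)$] For $1\le k\le N$, $\int c_k\min\{A,b\}\,d\nu\le27b^2/N$.
\item[$(iv)$] We can write $f_{1,n}=f'+f''$ with $|f'|\le10A$ and $\|f''\|\le Cn$. If $Y$ is symmetric, then $\Re f''=0$.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ The first bound follows from $c_k=-(u_k+\overline{u_k})/2$. Next,
\begin{equation}\label{e:v}
v_k=u_{k+n}+\overline{u_k}+w_k,\qquad w_k=u_{k+n}\overline{u_k}\,1_{\bbX_P},\qquad|w_k|\le c_{k+n}+c_k.
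\end{equation}
So $G(w)$ is dominated entrywise by the Gram matrix of $(c_{k+n}+c_k)$, whence $\|G(w)\|\le4\|\Gamma\|$. The triangle inequality gives $\|\Lambda\|\le16\|\Gamma\|$.

Let $J\ge N/2$ be the size of $\Lambda$. By stationarity, $|\Lambda_{jk}|^2=t(j-k)$ for a nonnegative, positive definite function $t$ on $\bbZ$. Therefore
$$
\sum_{|i|<J}t(i)\le\frac1J\sum_{j,k=1}^{2J}t(j-k)\le\frac4J\sum_{j,k=1}^Jt(j-k)\le C\beta\delta.
$$
Since $|v_k|\le|u_{k+n}|+|u_k|$, the entries of $\Lambda$ are bounded by $8\kappa$. Bounding the operator norm by row sums, we obtain the estimate for $\Lambda^{\circ m}$. The remaining claims follow from
$$
\|h_m\|^2=\sum_{j,k}\Lambda_{jk}^m,\qquad\|h_m\|_{l|m-l}^2\le\|\Lambda^{\circ l}\|_{\op}\|\Lambda^{\circ(m-l)}\|_{\op}.
$$

$(ii)$ By $(i)$, $a^2\le\int A^2d\nu\le N\|\Gamma\|_{\op}\le N\beta$. Also $a\le\int A\,d\nu\le\kappa N$ and $|\tau(k)|\le\tau(0)=2\kappa$. This gives the inequalities. If $\sigma$ is the spectral measure of $\tau$, then that of $E/|\phi|^2$ is $\sum_{m\ge1}\sigma^{*m}/m!\ge\sigma$. An ergodic ID process is weakly mixing \cite{RZ97}, so these measures have no atoms. Wiener's lemma gives $\delta\to0$.

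$(iii)$ Let $\widetilde A=\sum_{i=-N+1}^{2N}c_i$. By shift invariance, for $1\le j,k\le N$,
$$
\int c_k\min\{A,b\}\,d\nu\le\int c_j\min\{\widetilde A,b\}\,d\nu.
$$
Averaging over $j$ gives the bound $(b^2/N)\int\psi(\widetilde A/b)d\nu$. Now $\widetilde A$ is a sum of three shifts of $A$, and $\psi(t_1+t_2+t_3)\le9\sum\psi(t_i)$.

$(iv)$ By \eqref{e:v}, $v_k=\widetilde v_k+\ii(s_{k+n}-s_k)$ with $|\widetilde v_k|\le2(c_{k+n}+c_k)$. Take $f''=\ii N\phi_n(N-n)^{-1}\sum_{k\le N-n}(s_{k+n}-s_k)$. This sum telescopes to $2n$ terms, and $\phi_n$ is real in the symmetric case.
\end{proof}

\noindent{\sc Proof of Proposition \ref{p:flat}}: We use the notation of Lemma \ref{l:basic}. On $\bbX_P$ we have $|z_k|\le2$, and $|z_k|^2$ is at most $2c_k$ or $4(c_k+c_{k+n})$, according to the family. For pulses $x,y$, let
$$
B_1(x)=\sum_k|z_k(x)|^2\le8A(x),\qquad B_2(x,y)=\sum_k|z_k(x)z_k(y)|^2.
$$
By Lemma \ref{l:basic},
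\begin{equation}\label{e:B}
\int B_1^2\,d\nu\le CN\beta,\qquad\iint B_2^2\,d\nu^2=\sum_{j,k}\Big(\int|z_j|^2|z_k|^2d\nu\Big)^2\le C\beta^2.
\end{equation}
Let $m\ge3$, and put
$$
H_1=\{B_1>\delta^{1/2}N\}\subset\bbX_P,\qquad H_2=\{B_2>\delta^{3/4}\beta\}\subset\bbX_P^2.
$$
Define $h^*$ to be $0$ if some coordinate lies in $H_1$ or some pair of coordinates lies in $H_2$, and to be $h_m$ otherwise.

We first bound $\|h_m-h^*\|$. For $l=1,2$, let $\Lambda_l$ be the Gram matrix of $(z_k^{\otimes l}1_{H_l})_k$. Then $0\preceq\Lambda_l\preceq\Lambda^{\circ l}$, $\tr\Lambda_l=\int_{H_l}B_l\,d\nu^l$, and
\begin{equation}\label{e:removed}
\|h_m1_{H_l\times\bbX^{m-l}}\|^2=\sum_{j,k}(\Lambda_l)_{jk}\Lambda_{jk}^{m-l}.
\end{equation}
By \eqref{e:B}, $\tr\Lambda_1\le C\beta\delta^{-1/2}$ and $\tr\Lambda_2\le C\beta\delta^{-3/4}$. For $l=1$, expression \eqref{e:removed} is at most $\tr\Lambda_1\,\|\Lambda^{\circ(m-1)}\|_{\op}\le C\beta^2\delta^{1/2}$. For $l=2$, it is at most
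$$
\|\Lambda_2\|_F\|\Lambda^{\circ(m-2)}\|_F\le C\big(\tr\Lambda_2\,\|\Lambda^{\circ2}\|_{\op}\big)^{1/2}\beta\le C\beta^2\delta^{1/8}.
$$
Hence $\|h_m-h^*\|=o(\beta)$. With Lemma \ref{l:basic}$(i)$, this also gives $\|h^*\|_{l|m-l}=o(\beta)$.

Now let $y\in\bbX_P^l$. We may assume that no coordinate of $y$ is in $H_1$ and no pair is in $H_2$, since otherwise $h^*(y,\cdot)=0$. Then $\|h^*(y,\cdot)\|^2\le\|h_m(y,\cdot)\|^2$, and the latter is at most
$$
\begin{array}{ll}
\|\Lambda^{\circ(m-1)}\|_{\op}B_1(y_1)\le C\beta^2\delta^{1/2}&\text{if }l=1,\\[2pt]
C\|\Lambda^{\circ(m-l)}\|_{\op}B_2(y_1,y_2)\le C\beta^2\delta^{3/4}&\text{if }2\le l<m,\\[2pt]
CB_1(y_1)B_2(y_2,y_3)\le C\beta^2\delta^{1/4}&\text{if }l=m.
\end{array}
$$
Thus $[h^*]=o(\beta)$, which proves the first claim.

For the second, let $\omega=\|\Gamma\|_{\op}/b\to0$ and $H=\{A>\omega^{1/2}b\}$. Let $h^*$ be the restriction of $h_2$ to $(\bbX\setminus H)^2$. As in \eqref{e:removed}, and by \eqref{e:trunc},
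$$
\|h_2-h^*\|^2\le2\|\Lambda\|_{\op}\int_HB_1\,d\nu\le C\omega^{1/2}b^2.
$$
Moreover, $\|h^*\|_{1|1}\le C\omega b$. For pulses $y,y'$, we have $\|h^*(y,\cdot)\|^2\le C\omega^{3/2}b^2$ and $|h^*(y,y')|\le8\omega^{1/2}b$. $\Box$\\

\noindent{\sc Proof of Theorem \ref{t:main}}: By \eqref{e:exp},
\begin{equation}\label{e:decomp}
\Delta_N(n)=\sum_{m\ge1}I_m(f_{m,n})-|\phi|^2|S|^2/N.
\end{equation}
Lemma \ref{l:basic} gives $\delta\to0$ and $m!\|f_{m,n}\|^2\le C^m\beta^2/m!$ for $m\ge2$. This proves the covariance bound and the uniform convergence required in Theorem \ref{t:clt}. Let $U=\sum_{k\le N}u_k$. Then $\|U\|^2\le N\|\Gamma\|_{\op}$ and $\bbE|S-I_1(U)|^2\le C\beta^2$. Therefore
\begin{equation}\label{e:Ssq}
\frac1N\bbE|I_1(U)|^2\le\|\Gamma\|_{\op}\le\beta,\qquad\frac1N\bbE\big||S|^2-|I_1(U)|^2\big|\le C\beta\sqrt\delta.
\end{equation}
So $\Delta_N=Q_N+R_N+o_{\bbP}(\beta)$, where $R_N=\big(\sum_{m\ge3}I_m(f_{m,n_j})\big)_j$. Apply Proposition \ref{p:flat} and Theorem \ref{t:clt} to real linear combinations. For any $L^2$-bounded sequence $F_N$ of vectors of single and double integrals, of fixed dimension, we obtain
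\begin{equation}\label{e:joint}
(F_N,R_N/\beta)\simeq(F_N,Z_N^{(2)}/\beta).
\end{equation}
This proves the first claim in $(i)$.

For the second claim, consider a subsequence on which one side converges. All terms other than $L_N$ and $y_N$ are $O(\beta)$ in $L^1$, so the ID vectors $(L_N-y_N)/d_N$ are tight. Write $f=(f_{1,n_j})_j/d_N$ and $H_M=\{x\in\bbX_P:|f(x)|>M\}$. By the tightness criterion for ID laws \cite{sato}, $f1_{\bbX\setminus H_M}$ is bounded in $L^2$ for each $M$, and $\sup_N\nu(H_M)\to0$ as $M\to\infty$. Outside an event of probability at most $\nu(H_M)$, the vector $Q_N/d_N$ is a deterministic shift of a fixed continuous function of
$$
F_N=\Big(I_1(f1_{\bbX\setminus H_M}),\ \big(I_2(f_{2,n_j})/d_N\big)_j,\ I_1(U)/\sqrt{Nd_N}\Big).
$$
By \eqref{e:joint}, the characteristic functions of the two sides differ by at most $4\nu(H_M)+o(1)$. Let $M\to\infty$.

Under (O), the last term of \eqref{e:decomp} is $o_{\bbP}(b)$ by \eqref{e:Ssq}, and $f_{2,n}/b$ is flat. The same argument with $p=1$ and $d_N=b$ proves $(ii)$. $\Box$\\

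In what follows we use the expansion
\begin{equation}\label{e:Texp}
T=-I_1(A)+T',\qquad T'=\sum_{m\ge2}I_m(t_m),\qquad t_m=\frac1{m!}\Re\sum_{k\le N}u_k^{\otimes m}.
\end{equation}
Here $m!\|t_m\|^2\le(2\kappa)^{m-2}\beta^2/m!$, so $\bbE T'^2\le e^{2\kappa}\beta^2$ and $\bbE\|DT'\|^2\le C\beta^2$. Note that $2t_2=\sum c_k^{\otimes2}-\sum s_k^{\otimes2}$. When a set $H\subset\bbX_P$ has been specified, a superscript $\circ$ on a kernel denotes its restriction to the complement of $H$ in every variable.\\

\noindent{\sc Proof of Proposition \ref{p:size}}: The first bound follows from \eqref{e:MR} and \eqref{e:Texp}. Since $A\ge0$, we have $-I_1(A1_{\{A>b\}})\le\int_{\{A>b\}}A\,d\nu\le b$. The rest of $T$ has $L^2$ norm at most $Cb$, which gives the second bound. As $\bbE T^+=\bbE|T|/2$, the third will follow from the Paley--Zygmund inequality once we show that $\bbE|T|\ge cb$.

By the Mehler contraction and \eqref{e:MR}, for $0\le s\le1$,
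\begin{equation}\label{e:mehler}
\bbE|T|\ge sa/4-Cs^2\beta,\qquad\bbE|T|\ge s^2\,\bbE|I_2(t_2)|-3sa-Cs^3\beta.
\end{equation}
Suppose that $a\le\eps\beta$ with $\eps<1$, so that $\int\psi(A/\beta)d\nu\le\eps$. Let $H=\{A>\beta\}$. Then
$$
\|G(u1_H)\|_F\le2\int_HA\,d\nu\le2\eps\beta,\qquad\|G(c^\circ)\|_F^2\le2\kappa\int(A^\circ)^2d\nu\le2\kappa\eps\beta^2.
$$
The second estimate holds because the entries of $G(c^\circ)$ lie in $[0,2\kappa]$. For $\eps$ small, the triangle inequality gives $\|G(s^\circ)\|_F\ge3\beta/4$, and hence
$$
2\|t_2^\circ\|\ge\|G(s^\circ)\|_F-\|G(c^\circ)\|_F\ge\beta/2.
$$
For pulses $y,y'$, we have $\|t_2^\circ(y,\cdot)\|\le\beta$ and $|t_2^\circ(y,y')|\le\beta$. The product formula then gives $\bbE I_2(t_2^\circ)^4\le C\beta^4$. By Jensen's and H\"older's inequalities,
$$
\bbE|I_2(t_2)|\ge\bbE|I_2(t_2^\circ)|\ge c\beta,
$$
with $c$ independent of $\eps$. In the second inequality of \eqref{e:mehler}, fix $s$ small and then $\eps$ small. This yields $\bbE|T|\ge c\beta=cb$. If instead $a>\eps\beta$ for this $\eps$, the first inequality of \eqref{e:mehler}, with $s$ a small multiple of $\eps$, gives $\bbE|T|\ge cb$. $\Box$\\

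The next lemma describes the limits of $T/b$ in the absence of large pulses.

\begin{lemma}\label{l:nopulse}
Suppose that $\delta\to0$ and $\nu(H)\to0$, where $H=\{A>\eps_Nb\}$ and $\eps_N\to0$. Suppose also that $T/b\to T_\infty$ in distribution and $\|G(u^\circ)\|_{\op}/b\to\lambda$. If $\lambda=0$, then $T_\infty$ is Gaussian, possibly constant. If $\lambda>0$, then $T_\infty$ has the law of $-\lambda Z^2/2-\gamma Z+W$, where $\gamma\in\bbR$ and $Z$ is standard normal and independent of $W$.
\end{lemma}

\begin{proof}
Let $T^\circ=-I_1(A^\circ)+\sum_{m\ge2}I_m(t_m^\circ)$. Resampling the pulses in $H$ changes the noise with probability at most $2\nu(H)$. So $T'$ differs from its conditional expectation $\sum_{m\ge2}I_m(t_m^\circ)$ by at most $C\beta\sqrt{\nu(H)}$ in $L^1$. It follows that
$$
T=T^\circ+\int_HA\,d\nu+o_{\bbP}(b).
$$
Both $T/b$ and $T^\circ/b$ are tight. After passing to a subsequence, their limits differ by a constant, and it suffices to study $T^\circ/b$.

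The kernels $A^\circ/b$ and $t_m^\circ/b$, $m\ge3$, are flat. For pulses $y,y'$, we have $\|t_2^\circ(y,\cdot)\|^2\le\eps_Nb^2$ and $|t_2^\circ(y,y')|\le\eps_Nb$. If $\lambda=0$, then $t_2^\circ/b$ is therefore flat too, and Theorem \ref{t:clt} with $p=0$ applies.

Let $\lambda>0$. The row sums of $G(c^\circ)$ are $\int c_kA^\circ d\nu$. By Lemma \ref{l:basic}$(ii)$ and $(iii)$,
\begin{equation}\label{e:Gc}
\|G(c^\circ)\|_{\op}\le27b^2/N=o(b).
\end{equation}
Hence the operator $\sum s_k^\circ\otimes s_k^\circ$ has top eigenvalue $\lambda_Nb$, where $\lambda_N\to\lambda$. Let $e$ be a corresponding real unit eigenfunction. The eigenvalue equation and the Cauchy--Schwarz inequality give $e^2\le2A^\circ/(\lambda_Nb)\le2\eps_N/\lambda_N$ on $\bbX_P$. So $\int e^4d\nu\to0$. Put
$$
\gamma_N=\frac1b\int A^\circ e\,d\mu\in[-1,1],\qquad F=\frac{T^\circ}b+\gamma_NI_1(e)+\frac{\lambda_N}2I_2(e^{\otimes2}).
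$$
Then $\bbE\|DF\|^2$ is bounded, and $\int e\,DF\,d\mu\to0$ in $L^2$. Indeed, the contribution of the first chaos is zero, that of the second tends to zero by \eqref{e:Gc}, and that of the others is $O(\sqrt\delta)$ by Lemma \ref{l:basic}$(i)$. By Lemma \ref{l:stein} with $R=I_1(e)$, this variable is asymptotically standard normal and independent of $F$. Finally,
$$
I_2(e^{\otimes2})=I_1(e)^2-1-I_1(e^21_{\bbX_P})=I_1(e)^2-1+o_{\bbP}(1).
$$
Pass to a subsequence on which $\gamma_N$ and the law of $F$ converge.
\end{proof}

\noindent{\sc Proof of Theorem \ref{t:iff}}: $(i)$ By \eqref{e:trunc}, $\bbE|I_1(f')|\le30b$ whenever $|f'|\le10A$. The upper bounds now follow from \eqref{e:decomp}, \eqref{e:Ssq} and Lemma \ref{l:basic}, none of whose inequalities requires ergodicity. The lower bound follows from Proposition \ref{p:size} and
\begin{equation}\label{e:lag0}
-\Delta_N(0)/|\phi|^2=2T+|S|^2/N\ge2T.
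\end{equation}
The last claim is contained in Lemma \ref{l:basic}$(ii)$.

\smallskip
$(ii)$ Assume $(c)$. Choose $\eps_N\to0$ such that $\int_HA\,d\nu=o(b)$ for $H=\{A>\eps_Nb\}$. For fixed $n$, the variables $I_1(f'')$, $I_1(f'1_H)$ and $|S|^2/N$ are $o(b)$ in $L^1$. The kernels $f'^\circ/b$ and $f_{m,n}/b$, $m\ge2$, are flat. Theorem \ref{t:clt} with $p=0$ gives $(b)$.

Assume $(b)$. By $(i)$, $\Delta_N(0)/b$ is tight and its limit laws are nondegenerate. Then $(a)$ holds with $d_N$ a constant multiple of a median of $|\Delta_N(0)|$.

Assume $(a)$. By $(i)$, $d_N\asymp b$. It suffices to prove (L) and (O) along any subsequence on which $d_N/b$ converges and $(T/b,|S|^2/(Nb))$ converges in distribution, to $(T_\infty,W_\infty)$, say. Both limits are integrable. Since $\bbE T=0$ and $T^+/b$ is bounded in $L^2$, Fatou's lemma gives $\bbE T_\infty\ge0$. By \eqref{e:lag0}, $2T_\infty+W_\infty$ is centered Gaussian, and $W_\infty\ge0$. Hence $W_\infty=0$, and $T_\infty$ is centered Gaussian, with variance $\sigma^2$, say. Moreover, $\bbE|T|/b=2\bbE T^+/b\to\bbE|T_\infty|$. So $T/b$ is uniformly integrable. By \eqref{e:trunc} and \eqref{e:Texp},
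\begin{equation}\label{e:ui}
I_1(A1_{\{A>Mb\}})/b\ \text{ is uniformly integrable for every }M>0.
\end{equation}

Fix $0<\eps<1<M$, and let $J=\{\eps b<A\le Mb\}$. We claim that $\nu(J)\to0$. Otherwise, $\nu(J)\to\lambda\in(0,\infty)$ along a subsequence. For $t>0$, consider the probability density $\Xi=(1+t)^{\Pi(J)}e^{-t\nu(J)}$, which multiplies the intensity on $J$ by $1+t$. By Lemma \ref{l:basic}$(iii)$, $\max_k\int_Jc_k\,d\nu\le27b/(\eps N)\to0$. Therefore
$$
\bbE[T\Xi]=\Re\sum_k\big(e^{t\int_Ju_kd\nu}-1\big)\le\sum_k\big(e^{-t\int_Jc_kd\nu}-1\big)\le-(1-o(1))\,t\eps\lambda b.
$$
The products $T\Xi/b$ are uniformly integrable. Indeed, $\Xi$ is bounded in every $L^p$ and is independent of the variable in \eqref{e:ui}, while the rest of $T/b$ is bounded in $L^2$. Along a further subsequence, $(T/b,\Xi)$ converges to a pair $(T_\infty,\Xi_\infty)$ with
$$
\bbE\Xi_\infty=1,\qquad\bbE[T_\infty\Xi_\infty]\le-t\eps\lambda,\qquad\bbE[\Xi_\infty\log\Xi_\infty]\le\lambda(1+t)\log(1+t).
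$$
Apply the entropy inequality $\bbE[X\Xi_\infty]\le\bbE[\Xi_\infty\log\Xi_\infty]+\log\bbE e^X$ with $X=-\sqrt t\,T_\infty$. We obtain
$$
t^{3/2}\eps\lambda\le\lambda(1+t)\log(1+t)+t\sigma^2/2,
$$
which is false for large $t$. This proves the claim.

Since $\nu(A>Mb)\le1/M$, it follows that $\nu(A>\eps b)\to0$ for every $\eps>0$. Thus $b^{-1}\int_{\{A>\eps b\}}A\,d\Pi\to0$ in probability. By \eqref{e:ui} and \eqref{e:trunc}, its mean tends to $0$ as well, which is (L).

Now choose $\eps_N\to0$ so slowly that $H=\{A>\eps_Nb\}$ satisfies $\nu(H)\to0$ and $\int_HA\,d\nu=o(b)$. By Cram\'er's theorem, the Gaussian law of $T_\infty$ has no non-Gaussian convolution factor. Lemma \ref{l:nopulse} therefore forces $\|G(u^\circ)\|_{\op}=o(b)$. As $\|\Gamma\|_{\op}\le\|G(u^\circ)\|_{\op}+2\int_HA\,d\nu$, condition (O) holds.

\smallskip
$(iii)$ Clearly $(b)$ implies $(a)$. Under $(a)$, part $(i)$ gives $b=O(\sqrt N)$. Hence $\tau$, and with it $E$, is square summable. Lemma \ref{l:basic}$(iii)$ with $k=1$ shows that $\int c_1\min\{A,b\}d\nu$ is bounded. Since $b\to\infty$, Fatou's lemma gives $\sum\chi(k)<\infty$. This is $(c)$.

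Assume $(c)$. By Schur's product theorem, $0\preceq\Gamma\preceq|\phi|^{-2}(E(j-k))_{j,k}$. So $\beta^2=O(N)$ and $\tau\in\ell^2$. Also $\int A^2d\nu=\sum_{j,k}\chi(j-k)=O(N)$. Thus $b\asymp\sqrt N$ and $\delta\to0$. Condition (O) holds because $\|\Gamma\|_{\op}\le\sum_{|k|<N}|\tau(k)|=o(\sqrt N)$. With $A_\infty=\sum_{k\in\bbZ}c_k$, shift invariance and dominated convergence give
$$
\frac1N\int_{\{A>N^{1/4}\}}A^2d\nu\le\int_{\{A_\infty>N^{1/4}\}}c_0A_\infty\,d\nu\to0.
$$
Hence $f_{m,n}/\sqrt N$ is flat for all $m\ge1$, and $|S|^2/N=o_{\bbP}(\sqrt N)$. By Theorem \ref{t:clt}, it remains to check that the covariances of $N^{-1/2}\sum_mI_m(f_{m,n})$ converge. Up to $o(1)$ in $L^2$, these variables are normalized partial sums of the stationary sequences
$$
I_1(\phi_n\widetilde v_k+2|\phi|^2c_k)+\sum_{m\ge2}\frac1{m!}I_m\big(\phi_nv_k^{\otimes m}-2|\phi|^2\Re u_k^{\otimes m}\big).
$$
These sequences and their conjugates have summable cross-covariances. In the first chaos, they are dominated by a constant times a finite sum of translates of $\chi$. In the other chaoses, they are dominated by a constant times a finite sum of squared inner products between members of the families $u$, $v$ and their conjugates. Those squares are summable, because the corresponding $N\times N$ Toeplitz matrices have Frobenius norm $O(\sqrt N)$ by Lemma \ref{l:basic}$(i)$ and H\"older's inequality for Schatten norms. This proves $(b)$. $\Box$\\

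\noindent{\sc Proof of Proposition \ref{p:anti}}: Take any sequence of processes in $\mathcal C(P_0,q)$ and of sample sizes, not necessarily tending to infinity, along which $T/b\to T_\infty$ in distribution. By tightness and the portmanteau theorem, it suffices to show that $\bbP(T_\infty=0)\le2\kappa$. By symmetry, $\phi=e^{-\kappa}$ and $T=\sum(\cos Y_k/\phi-1)$. After passing to a subsequence, one of three cases occurs.

\smallskip
\emph{Case 1: $\nu(A>\eps b)\ge\lambda$ for some fixed $\eps,\lambda>0$.} As in the classical fact that an infinite L\'evy measure precludes atoms, we exploit the abundance of small pulses. Let $X_0$ be independent of the noise, with law $\nu$ conditioned on $\{A>\eps b\}$. Fix an integer $l$, and put $X=2^{-l}X_0$. The law of $X$ is symmetric. By \eqref{e:dilation}, it has a density $h\le\omega:=q^l/\lambda$ with respect to $\nu$. Since $1-\cos2y\le4(1-\cos y)$, we have $A(X)\ge4^{-l}\eps b$.

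Let $T_\pm$ be the statistic $T$ computed from $Y\pm X$. We need three estimates. First, $D_xT=-A(x)+D_xT'$, so
\begin{equation}\label{e:c1}
\bbE\min\{1,|T_\pm-T|^2/b^2\}\le\omega\int\bbE\min\{1,|D_xT|^2/b^2\}\,\nu(dx)\le C\omega.
\end{equation}
Second, $\int h\,d\Pi$ has mean $1$ and variance at most $\omega$. By Mecke's formula, for every Borel set $J\subset\bbR$,
\begin{equation}\label{e:c2}
\bbP(T_\pm\in J)\le\bbP(T\in J)+\sqrt\omega.
\end{equation}
Third, $2T-T_+-T_-=(2/\phi)\sum c_k(X)\cos Y_k$. Given $X$, the nonnegative variable $\sum c_k(X)(1-\cos Y_k)$ has mean $(1-\phi)A(X)\le\kappa A(X)$. By Markov's inequality, with probability at least $1-2\kappa$,
\begin{equation}\label{e:c3}
2T-T_+-T_-\ge A(X)\ge4^{-l}\eps b.
\end{equation}

Fix $\varrho\in(0,1)$, and take $l$ so large that $\zeta:=4^{-l}\eps/5<\varrho$. If $|T|<\zeta b$ and \eqref{e:c3} holds, then $|T_\pm|\ge\zeta b$ for at least one sign. For that sign, either $|T_\pm-T|>\varrho b$ or $\zeta b\le|T_\pm|\le2\varrho b$. By \eqref{e:c1} and \eqref{e:c2},
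$$
\bbP(|T|<\zeta b)\le2\kappa+C\omega/\varrho^2+2\sqrt\omega+2\,\bbP(\zeta\le|T|/b\le2\varrho).
$$
Passing to the limit, we get
$$
\bbP(T_\infty=0)\le2\kappa+C\omega/\varrho^2+2\sqrt\omega+2\,\bbP(0<|T_\infty|\le2\varrho).
$$
Let $l\to\infty$ and then $\varrho\to0$.

\smallskip
\emph{Case 2: $\nu(A>\eps b)\to0$ for all $\eps>0$, and $\delta\to0$.} Lemma \ref{l:nopulse} applies along a subsequence, so $T_\infty$ is either atomless or constant. By Proposition \ref{p:size}, it is not the constant $0$. Hence $\bbP(T_\infty=0)=0$.

\smallskip
\emph{Case 3: $\nu(A>\eps b)\to0$ for all $\eps>0$, and $\delta$ is bounded away from $0$.} As $b\le2\kappa N$, we have $\nu(A>\eps N)\to0$ for all $\eps>0$. Since $A\le2N$,
$$
\frac1{N^2}\sum_{j,k}\chi(j-k)=\int(A/N)^2d\nu\le\eps\kappa+4\nu(A>\eps N),
$$
so the left-hand side tends to $0$. Moreover,
$$
\Big|\int u_k\overline{u_0}\,d\nu\Big|\le2\sqrt{2\kappa}\Big(\int_{\{|u_0|\le\eps\}}|u_0|^2d\nu\Big)^{1/2}+\frac{4\chi(k)}{\eps^2}.
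$$
The first term depends only on $P_0$ and $\eps$, and it vanishes as $\eps\to0$. So the Frobenius norm of the Poisson part of $\Gamma$, divided by $N$, tends to $0$. The covariance matrix of the Gaussian part of $(Y_1,\dots,Y_N)$ therefore has Frobenius norm of order $N$. Its trace is at most $2\kappa N$, so it eventually has an eigenvalue at least $\lambda N$, for some fixed $\lambda>0$.

Splitting off this principal component, write $Y_k=Y_k'+\theta_kZ$. Here $Z$ is standard normal and independent of $Y'$, $\theta_k^2\le2\kappa$, and $\sum\theta_k^2\ge\lambda N$. Then $\phi T/N=\Phi(Z)$, where
$$
\Phi(z)=\frac1N\sum_k\cos(Y_k'+\theta_kz)-\phi
$$
is entire and satisfies $|\Phi(z)|\le2e^{\sqrt{2\kappa}|z|}$. Since $\bbE\cos Y_k'\ge\phi$, Markov's inequality shows as before that $|\Phi''(0)|\ge\lambda/2$ with probability at least $1-2\kappa$. The entire functions that obey these two bounds form a compact family $\mathcal K$ for locally uniform convergence, and each has only countably many zeros. Consequently, $\sup_{\Phi\in\mathcal K}\bbP(|\Phi(Z)|\le\zeta)\to0$ as $\zeta\to0$. Conditioning on $Y'$ and using $b\le2\kappa N$, we conclude that $\bbP(T_\infty=0)\le2\kappa$. $\Box$\\

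\noindent{\sc Proof of Theorem \ref{t:margin}}: Let the superscript $(j)$ refer to the process $2^{-j}Y$, which also satisfies \eqref{e:dilation}. Then
$$
NM_N=\sup_{j\ge0}\phi^{(j)}|T^{(j)}|.
$$
By \eqref{e:dilation}, $\nu^{(j)}\le q^j\nu$. The Gaussian covariance is multiplied by $4^{-j}\le q^j$. Hence
$$
\kappa^{(j)}\le q^j\kappa,\qquad0\preceq\Gamma^{(j)}\preceq q^j\Gamma,\qquad b^{(j)}\le q^{j/2}b.
$$
Summing the first bound of Proposition \ref{p:size} over $j$ gives $\bbE M_N\le Cb/N$, with $C=C(\kappa,q)$. This yields the upper bound in \eqref{e:order}.

In the other direction, represent $Y/2$ on the same space, with kernels $u_k'$ and $c_k'=-\Re u_k'$. Then $u_k=2u_k'+(u_k')^21_{\bbX_P}$, and the last term has modulus $2c_k'$. As in Lemma \ref{l:basic}$(i)$, $\beta\le16\beta^{(1)}$. Also $c_k\le4c_k'$, so $a\le4a^{(1)}$. By iteration, $b\le16^jb^{(j)}$.

Choose $j$ with $2q^j\kappa<\eta/4$, and apply Proposition \ref{p:anti} to $2^{-j}Y$. There is $\zeta=\zeta(\eta,P_0,q)>0$ such that, with probability at least $1-\eta/2$,
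$$
NM_N\ge\phi^{(j)}\zeta b^{(j)}\ge e^{-\kappa}\zeta16^{-j}b.
$$
This completes the proof of \eqref{e:order}. Together with the bound $\bbE|\Re\Delta_N(n)|\le Cb$ of Theorem \ref{t:iff}$(i)$ and Markov's inequality, it also gives \eqref{e:cover}. $\Box$\\

\noindent{\sc Proof of Proposition \ref{p:impossible}}: Let $\nu_0$ be the L\'evy measure of $P_0$. The probability density $p(y)=\frac\alpha2(1+|y|)^{-1-\alpha}$ satisfies $(p*p)(y)\le2p(y/2)\le16p(y)$. For small $t>0$, the measure $\rho(dy)=tp(y)dy$ is dominated by $\nu_0$. Let $\Psi$ be the compound Poisson law with L\'evy measure $\rho$. Off the origin, its density is
$$
e^{-t}\sum_{m\ge1}\frac{t^mp^{*m}}{m!}\le e^{16t}\,tp.
$$
Thus, for $\lambda=e^{-16t}$, the measure $\rho'=\rho-\lambda\Psi$ on $\bbR\setminus\{0\}$ is nonnegative and has mass at most $t$.

Take the following independent variables: $U_k$, symmetric ID with L\'evy measure $\nu_0-\rho$ and no Gaussian part; $V_{i,k}$, with law $\Psi$; $W$, compound Poisson with L\'evy measure $\rho'$; and $J$, Poisson with mean $\lambda$. Set
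$$
Y_k=U_k+\sum_{i=1}^JV_{i,k}+W.
$$
This process is symmetric, stationary and ID. Its marginal L\'evy measure is $(\nu_0-\rho)+\lambda\Psi+\rho'=\nu_0$. It is i.i.d.\ given $(J,W)$, so $E(n)$ is the variance of $\bbE[e^{\ii Y_0}\mid J,W]$, which is positive. On the other hand, conditionally on $\{J=1,W=0\}$, the process is i.i.d.\ with law $P_0$. On that event, $\widetilde E_N$ and $r_N$ tend to $0$ in probability. The lower limit in the statement is therefore at least $\lambda e^{-\lambda-t}$, which tends to $1/e$ as $t\to0$. $\Box$

\end{document}
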